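# Iterative Coresets for Every Convex Likelihood, with Nearly Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many rounds of communication are needed to match the empirical loss of the best model in a family whose negative log-likelihood is convex. Known high-accuracy methods need a number of rounds that is polynomial in the dimension d or in a condition number. We remove both dependences by letting the output be a conditional distribution outside the family. Suppose the competing model gives every label probability at least e^{−B}. Then an iterative coreset method matches its loss to accuracy ε in O((B + log(1/ε)) log³(B/ε)) rounds, with coresets of size polynomial in d, B and log(1/ε). This holds for every data set and every partition, and requires no smoothness, strong convexity or linear structure. We also prove that the factor B is necessary, up to logarithms, for arbitrary protocols with polynomially long messages.

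## 1 INTRODUCTION

Many supervised learning methods fit a probabilistic model by minimizing a convex loss. Let P = {(x_1,y_1), …, (x_n,y_n)} be a training set with labels in a finite set 𝒴 of size k, and let W ⊂ ℝ^d be compact and convex. The problem is

$$\min_{w\in W} F(w)\equiv\sum_{i=1}^n \ell(x_i,y_i,w),\tag{1}$$

where each ℓ(x,y,·) is a convex function on ℝ^d and

$$\sum_{y\in\mathcal Y}e^{-\ell(x,y,w)}\le 1\qquad\text{for all } x \text{ and all } w\in W.\tag{2}$$

We call such a loss a *convex likelihood*. Logistic, softmax, probit and ordinal regression are examples. So are conditional random fields and regression with log-concave noise and a binned response.

The data are split arbitrarily among s machines. In one *round*, a coordinator sends a message to each machine and receives a reply. We count rounds and communication; local computation is free.

Reddi, Póczos and Smola [25] proposed solving such problems by repeatedly optimizing over a local *coreset*. Their coreset has one linear term for the points whose loss is nearly linear on the current region, and a few weighted points for the rest. They aimed for linear convergence at a communication cost that does not grow with the condition number. The size of their coreset, however, depends on the margins of the data and may be as large as n.

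*We attain this aim for all convex likelihoods by allowing the iterate to leave the model.* A *predictor* is a conditional distribution p(y|x), and its loss is F(p) = −Σ_i log p(y_i|x_i). We seek a predictor with a short description such that

$$F(p)\le F(w_*)+\epsilon n.\tag{3}$$

The comparator w_* ∈ W is assumed to be *B-bounded*: ℓ(x_i,y,w_*) ≤ B for all i and y. For instance, B = O(log n) if its probabilities are at least 1/poly(n). Our contributions are the following.

- We achieve (3) in O((B + log(1/ε)) log³(B/ε)) rounds (Theorem 2). The bound does not involve d, n, s, the Lipschitz constant or the diameter of W. The method also gives expected excess risk Õ(B²d/n) (Corollary 1).
- We show that any protocol with S-bit messages needs Ω(B/log(BS)) rounds, whatever predictor it outputs, once d is a suitable polynomial in B and log S (Theorem 3). In this regime the round complexity is therefore B, up to logarithmic factors.
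- We show that leaving the model is necessary. A protocol that outputs w ∈ W needs d^{Ω(1)} rounds even for logarithmic B (Corollary 2).

Section 2 discusses earlier work. Section 3 reduces the problem to a test on affine functions, and Section 4 implements the test with a coreset. Section 5 proves the lower bound.

## 2 RELATED WORK

**Distributed optimization:** For a general convex loss, cutting planes use O(d log(LR/ε)) rounds, where L is the Lipschitz constant and R is the radius of W. Parallel first-order methods use Õ(d^{1/3}(LR/ε)^{2/3}) rounds [8]. Linear programs can be solved in O(d log n) rounds by sampling [2], or in Õ(√d) rounds by interior point methods [20, 16]. The multi-round lower bounds of Arjevani and Shamir [1] restrict the algorithm, which must also output a parameter vector.

**Coresets:** The form of our summary is due to [25], and its points are drawn by sensitivity sampling [12]. The closest convergence result is by Jambulapati, Lee, Liu and Sidford [18]. They combine sparsification with iterative refinement for losses of linear forms whose Bregman divergences obey growth conditions, as in ℓ_p regression. General convex losses do not have this structure. We use their sparsifier as a subroutine.

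**Improper learning:** Predicting outside the model improves regret and risk in logistic regression [14, 11]. In distributed classification, boosting uses O(log(1/ε)) rounds on realizable data [4, 10], and loses a constant factor on noisy data [9]. For the zero-one loss, the analogue of (3) can require Ω̃(1/ε) transmitted examples [19]; see also [13]. Our updates are boosting steps in the sense of [15]. The main new ingredient is the way their features are constructed.

**Lower bounds:** Our hard instance draws on pointer chasing [24], the gap-ℓ_∞ problem [5] and chains of nearly orthogonal vectors [23]. Its analysis uses a bound on the Fisher information of short messages, as in [6].

## 3 A GENERAL FRAMEWORK

Fix B ≥ 1, ε ∈ (0, 1/2] and a B-bounded w_*, which the algorithm does not know. By (2), k ≤ e^B. Let R ≥ 1 bound the norm on W, and let L ≥ 1 bound the subgradients of the loss on W. These two numbers affect only the precision of the messages. Put

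$$D=d+1,\qquad M=2\big(B+\log\tfrac1\epsilon\big)+32,\qquad J=\lceil\log_2(8M/\epsilon)\rceil,\qquad \alpha=2^{-22}\epsilon/M .$$

Then α/k ≥ e^{−M}. We write w̄ = (w,1). We write [u]_M for u clipped to [−M,M], and [u] for [u]_1. The Huber function is

$$h(u)=\max_{|\xi|\le1}\big(\xi u-\xi^2/2\big)=[u]^2/2+\big|u-[u]\big| .$$

It is convex and 1-Lipschitz, with h′(u) = [u]. It satisfies

$$e^u-1-u\ge h(u)/2,\qquad [u]_M^2\le 2M\,h(u).\tag{4}$$

Let p ≥ e^{−M} be the current predictor, and let 𝔼_p denote expectation over y ∼ p(·|x). The log-likelihood ratio

$$r(x,y,w)=-\ell(x,y,w)-\log p(y|x)$$

is concave in w, and 𝔼_p e^r ≤ 1 on W. At the comparator,

$$-B\le r(x_i,y,w_*)\le M,\qquad \sum_i r(x_i,y_i,w_*)=F(p)-F(w_*).\tag{5}$$

**Definition 1.** *(Linearization) A linearization is a map a(x,y) ∈ ℝ^D such that w ↦ ⟨a(x,y), w̄⟩ is a tangent of r(x,y,·) at some point of W. The point may depend on x. The credit of the linearization is*

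$$Q=\sum_i q(x_i,w_*),\qquad\text{where } q(x,w)=-\mathbb E_p\langle a(x,y),\bar w\rangle .$$

Tangents lie above r. So tilting p in the direction ⟨a, w̄_*⟩ initially lowers the loss at a rate of at least F(p) − F(w_*) + Q. This is of little use if the tilt has large variance. The next lemma shows that evidence of large variance can be exchanged for more credit.

**Lemma 1.**

*(a) There is a linearization with Q ≥ 0.*

*(b) Every linearization satisfies Q ≤ nB and Σ_i 𝔼_p h(⟨a(x_i,y), w̄_*⟩) ≤ 3nB − Q.*

*(c) Given a linearization a and a function ξ(x,y) ∈ [−1,1], there is a linearization with credit*

$$Q'\ge\frac13\Big(Q+\sum_i\mathbb E_p\big(\xi(x_i,y)\langle a(x_i,y),\bar w_*\rangle-\xi(x_i,y)^2/2\big)\Big).$$

*The linearizations in (a) and (c) are computed separately at each x, without the observed labels or w_*.*

*Proof.* Fix x and w ∈ W, and write l = ⟨a, w̄⟩ ≥ r. Using 𝔼_p e^r ≤ 1, Equation (4) and the Lipschitz property of h,

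$$-\mathbb E_p r\ \ge\ \mathbb E_p(e^r-1-r)\ \ge\ \tfrac12\mathbb E_p h(r)\ \ge\ \tfrac12\mathbb E_p h(l)-\tfrac12\mathbb E_p(l-r).$$

Hence −𝔼_p r ≥ 0 and

$$-3\,\mathbb E_p r\ \ge\ q(x,w)+\mathbb E_p h(l).\tag{6}$$

Together with q ≤ −𝔼_p r and (5), this proves (b).

Now let T be an affine function with T ≤ −𝔼_p r on W. Let w_x maximize 𝔼_p r + T over W. By optimality, the functions r(x,y,·) have supergradients g_y at w_x such that

$$\langle\math 	 E_p g_y+\nabla T,\ w-w_x\rangle\le0\qquad\text{for all } w\in W.$$

The corresponding tangents satisfy q(x,·) ≥ T on W. Taking T = 0 proves (a). Taking T = (q + 𝔼_p(ξl − ξ²/2))/3, which is allowed by (6), proves (c). □

We fix a measurable rule for the choices made in this proof.

**Definition 2.** *(Test) A test receives p, a linearization a and a number γ ≥ εn/2. It returns a predictor, a linearization or nothing. It succeeds if both of the following hold.*

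1. *Any returned predictor p′ satisfies F(p′) ≤ F(p) − 2^{−19}γ/M.*
2. *If Q ≥ 0 and F(p) − F(w_*) + Q ≥ γ, then it returns either a predictor or a linearization with credit at least 2γ.*

---

**Algorithm 1** Generic Iteration

1. Set p to be uniform, and set Δ = nM.
2. While Δ > εn:
   - Take a from Lemma 1(a), and set γ = Δ/2.
   - Run TEST(p, a, γ) at most J times. If it returns a linearization, replace a, double γ and continue. Otherwise stop testing, and replace p by the returned predictor if there is one.
   - Set p ← (1−α)p + α/k and Δ ← (1 − 2^{−21}/M)Δ.
3. Output p.

---

**Theorem 1.** *Algorithm 1 makes O(MJ²) tests. If they all succeed, its output satisfies (3).*

*Proof.* There are O(MJ) outer iterations, and mixing with the uniform distribution keeps p ≥ e^{−M}. We show that F(p) − F(w_*) ≤ Δ after every iteration. This holds initially because ℓ ≥ 0 on W and log k ≤ M.

Suppose the gap is at least Δ/2 at the start of an iteration. The hypothesis in condition 2 then holds for the first test, and by induction for the later ones. If all J tests returned linearizations, the last would have credit at least 2^JΔ/2 ≥ 4nM, contradicting Lemma 1(b). So some test returns a predictor, and the gap falls to at most (1 − 2^{−20}/M)Δ. If the gap was below Δ/2, the same bound holds by condition 1.

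Mixing adds at most 2αn ≤ 2^{−21}Δ/M to the loss, which completes the induction. □

## 4 CORESET ALGORITHM

We now implement the test. We need two known results.

**Fact 1** ([18, Theorem 1.1], for the Huber function). *Let N(v) = Σ_j ω_j h(⟨a_j,v⟩) be a finite sum on ℝ^D with ω_j ≥ 0, and let 0 < t_0 < t_1. There is a nonnegative reweighting Ñ with D·polylog(2Dt_1/t_0) terms such that |Ñ(v) − N(v)| ≤ N(v)/3 whenever t_0 ≤ N(v) ≤ t_1.*

**Fact 2** ([21, 17]). *For a class of [−1,1]-valued functions of pseudo-dimension O(D), m independent samples estimate all means to within O(√((D + log(1/δ))/m)), with probability at least 1−δ. The pseudo-dimension is O(D) if the subgraphs are defined by O(1) polynomial inequalities of bounded degree in O(D) parameters.*

For a function u(x,y) ∈ [−1,1], let p^u ∝ p e^u be the tilted predictor. Since e^u ≤ 1 + u + u²,

$$F(p^u)-F(p)\le\sum_i\Big(-u(x_i,y_i)+\mathbb E_p\big(u(x_i,y)+u(x_i,y)^2\big)\Big).\tag{7}$$

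Put Γ = 2^{10}γ and a_i = a(x_i,y_i). Let 𝒜 be the collection of all vectors a(x_i,y), with weights ω_a = p(y|x_i). We add D *auxiliary* vectors to 𝒜, held by the first machine. They are the coordinate vectors divided by 8DR, and each has weight Γ. Define

$$N(v)=\sum_{a\in\mathcal A}\omega_a h(\langle a,v\rangle),\qquad K=\{v:N(v)\le2\Gamma\}.$$

The auxiliary vectors make K compact. They have little effect at the comparator:

$$\sum_{a\text{ auxiliary}}\omega_a|\langle a,\bar w_*\rangle|\le\Gamma/8.\tag{8}$$

The coreset is built in three steps, each taking O(1) rounds.

**Step 1: Find probes.** The coordinator broadcasts b_1, …, b_{2D} such that

$$N(b_j)\le24\Gamma,\qquad |\langle a,v\rangle|\le\sigma(a):=\Big(\sum_j\langle a,b_j\rangle^2\Big)^{1/2}\quad(a\in\mathbb R^D,\ v\in K).\tag{9}$$

To find them, each machine sends the sparsifier of its part of N, with t_0 = Γ/(8s) and t_1 = 6Γ. All these functions are nondecreasing along rays from the origin. So their sum Ñ satisfies |Ñ − N| ≤ (N+Γ)/3 wherever N ≤ 6Γ, and

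$$K\subseteq\{\tilde N\le3\Gamma\}\subseteq\{N\le5\Gamma\}.$$

Following the volumetric spanner argument of [7], choose v_1, …, v_{2D} in the middle set to maximize the determinant of A = Σ_j v_jv_jᵀ. Some j has v_jᵀA^{−1}v_j ≤ 1/2. Replacing this v_j by v multiplies the determinant by at least (1 + vᵀA^{−1}v)/2. Hence vᵀA^{−1}v ≤ 1 on K, and b_j = 2v_j satisfies (9).

**Step 2: Split the data.** The coordinator collects n_j = Σ_i [⟨a_i,b_j⟩]² for each j. If some n_j exceeds 100Γ, the test returns p^u with u = [⟨a,b_j⟩]². Here Σ_i 𝔼_p u ≤ 2N(b_j) ≤ 48Γ, so by (7) the loss falls by at least 4Γ.

Otherwise let E = {i : σ(a_i) > 1}, and let G contain the remaining indices. Then

$$|E|\le\sum_j n_j\le200D\Gamma,\qquad |\langle a_i,v\rangle|\le1\quad(i\in G,\ v\in K).$$

**Step 3: Sample.** Draw m independent vectors from 𝒜 with probabilities proportional to ω_a μ(a), where

$$\mu(a)=h(\sigma(a))+\Gamma/(n+D\Gamma).$$

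Let ω̂_a be the resulting unbiased importance weights. If E is nonempty, also draw a multiset I of m independent uniform indices from E. Collect the linear term

$$b=\sum_{i\in G}a_i-\sum_i\mathbb E_p\,a(x_i,y).$$

The coreset consists of b and the two samples. It defines

$$\hat N(v)=\sum_a\hat\omega_a h(\langle a,v\rangle),\qquad \Omega=\{v:\hat N(v)\le\Gamma\},$$

$$g(v)=\langle b,v\rangle+\frac{|E|}{m}\sum_{i\in I}\min\{\langle a_i,v\rangle,M\}-\sum_a\hat\omega_a\big(-\langle a,v\rangle-M\big)_+ .$$

The function g is concave. It serves as a proxy for the first-order gain of a clipped tilt,

$$\operatorname{gain}(v)=\sum_i\Big([\langle a_i,v\rangle]_M-\mathbb E_p[\langle a(x_i,y),v\rangle]_M\Big).$$

**Lemma 2.** *Let m = CM²D²(D + log(1/δ′)) for a large absolute constant C. With probability at least 1−δ′, for all c, v ∈ K,*

$$|\hat N(v)-N(v)|\le\gamma/4,\qquad |\langle\nabla\hat N(c)-\nabla N(c),v\rangle|\le\gamma/4,\tag{10}$$

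$$g(v)\le\operatorname{gain}(v)+\gamma/4,\qquad g(\bar w_*)\ge F(p)-F(w_*)+Q-\gamma/4.\tag{11}$$

*In particular, {N ≤ Γ/2} ⊆ Ω ⊆ K.*

*Proof.* The function t ↦ h(√t) is concave and vanishes at zero. Thus h(σ(a)) ≤ Σ_j h(⟨a,b_j⟩), and Σ_a ω_a μ(a) ≤ 49DΓ.

For c, v ∈ K, each of

$$h(\langle a,v\rangle),\qquad [\langle a,c\rangle]\langle a,v\rangle,\qquad (-\langle a,v\rangle-M)_+$$

is at most 2μ(a) in absolute value. Apply Fact 2 after dividing by 2μ(a). The first sample then estimates all three weighted sums to within γ/16. Likewise, the second sample estimates Σ_{i∈E}[⟨a_i,v⟩]_M to within γ/16 for every v ∈ ℝ^D. This proves (10), and the inclusions follow by monotonicity along rays.

For the first part of (11), note that no clipping occurs on G, and that

$$\min\{u,M\}\le[u]_M\le u+(-u-M)_+ .$$

For the second part, (5) and the size of the auxiliary vectors give ⟨a, w̄_*⟩ ≥ −M for every a ∈ 𝒜. So the last sum in g vanishes at w̄_*. Moreover,

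$$\langle a_i,\bar w_*\rangle\ \ge\ \min\{\langle a_i,\bar w_*\rangle,M\}=[\langle a_i,\bar w_*\rangle]_M\ \ge\ r(x_i,y_i,w_*).$$

The second part of b contributes Q, and the claim follows from (5). □

The test either finds a good tilt in Ω or separates the comparator from Ω. In the second case, it expresses the separating functional as a combination of the vectors in 𝒜. It does this by repeatedly solving for the residual, as Sherman does for flows [26].

---

**Algorithm 2** TEST(p, a, γ)

1. Carry out Steps 1–3.
2. Maximize g over Ω. If the maximizer v has g(v) ≥ γ/2, return p^u with u = η[⟨a,v⟩]_M and η = 2^{−15}/M.
3. If {g ≥ γ/2} is empty, return nothing. Otherwise find e_0 with ⟨e_0,·⟩ ≤ Γ on Ω and ⟨e_0,·⟩ ≥ Γ on {g ≥ γ/2}.
4. For j = 0, …, J−1, let c_j minimize N̂(c) − ⟨e_j,c⟩ over Ω. Collect ∇N(c_j) in one round, and set e_{j+1} = 2(e_j − ∇N(c_j)).
5. Return the linearization of Lemma 1(c) for
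$$\xi(x,y)=\frac1{32}\sum_{j<J}2^{-j}\,[\langle a(x,y),c_j\rangle].$$

---

**Lemma 3.** *Algorithm 2 takes O(J) rounds and succeeds with probability at least 1−δ′.*

*Proof.* We have already treated a return in Step 2. Assume the conclusions of Lemma 2.

If line 2 returns, then gain(v) ≥ γ/4 and N(v) ≤ 2Γ. By (4) and (7),

$$F(p^u)-F(p)\le-\eta\gamma/4+4\eta^2M\Gamma=-2^{-18}\gamma/M .$$

This proves condition 1 of Definition 2.

For condition 2, suppose that Q ≥ 0, that F(p) − F(w_*) + Q ≥ γ, and that line 2 does not return. By (11), the convex set {g ≥ γ/2} contains w̄_*. This set is disjoint from Ω, which has the origin in its interior. So e_0 exists, and ⟨e_0, w̄_*⟩ ≥ Γ.

We claim that ⟨e_j,·⟩ ≤ Γ on Ω for every j. Suppose this holds for j. For v ∉ Ω, convexity places (Γ/N̂(v))v in Ω, so N̂(v) − ⟨e_j,v⟩ ≥ 0. The value at the origin is 0. Hence c_j is an unconstrained minimizer, and ∇N̂(c_j) = e_j. Equation (10) now gives the claim for j+1.

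By Lemma 1(b) and (8), N(w̄_*) ≤ 3nM + Γ/8. Therefore Γw̄_*/(6nM+Γ) lies in {N ≤ Γ/2} ⊆ Ω, and

$$2^{-J}\langle e_J,\bar w_*\rangle\le2^{-J}(6nM+\Gamma)\le\Gamma/4 .$$

Take the inner product of w̄_* with the identity

$$e_0=\sum_{j<J}2^{-j}\nabla N(c_j)+2^{-J}e_J .$$

By (8), the auxiliary vectors contribute at most Γ/4. It follows that

$$\sum_i\mathbb E_p\,\xi\,\langle a,\bar w_*\rangle\ \ge\ \tfrac1{32}\big(\Gamma-\tfrac\Gamma4-\tfrac\Gamma4\big)=\Gamma/64 .$$

The Cauchy–Schwarz inequality and [u]²/2 ≤ h(u) give

$$\sum_i\mathbb E_p\,\xi^2/2\ \le\ 2^{-9}\sum_{j<J}2^{-j}N(c_j)\ \le\ \Gamma/128 .$$

By Lemma 1(c), the new credit is at least Γ/384 > 2γ. □

We can now state the main result. The notation Õ hides powers of log(nsdBLR/(εδ)).

**Theorem 2.** *Consider any convex likelihood, any partition of any data set, and any B-bounded w_*. Let ε, δ ∈ (0, 1/2]. With probability at least 1−δ, Algorithms 1 and 2 output a predictor with F(p) ≤ F(w_*) + εn. They use*

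$$O\big((B+\log(1/\epsilon))\log^3(B/\epsilon)\big)$$

*rounds. They transmit Õ(Bsd + B³d³) vectors in total, with Õ(1) bits per coordinate. The output is described by Õ(Bd) bits.*

*Proof.* Let δ′ be δ divided by the maximum number of tests, and combine Theorem 1 with Lemma 3. This takes O(MJ³) rounds. Each test transmits Õ(d) vectors per machine and at most 2m sampled vectors.

The output is determined by the sequence of branches taken, the vectors c_j, and the vector used in each tilt. These are O(MJ³) vectors. Anyone who holds them can evaluate p(·|x) at any x.

It remains to bound the precision. Put Π = nsdMLR/(εδ).

- By (5), every vector in 𝒜 has norm at most L + M + 3LR.
- The set {N ≤ Γ/2} contains a ball of radius Π^{−O(1)} about the origin. The auxiliary vectors confine {N ≤ 24Γ} to a ball of radius Π^{O(1)}.
- The sampling weights are at most Π^{O(1)}, because of the constant term in μ.
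- The sparsifier weights are at most Π^{O(1)} if we first drop vectors shorter than Π^{−C′}, for a large constant C′. Indeed, each remaining term is O(Γ) on the small ball above.

The analysis evaluates approximation errors only at w̄_* and on {N ≤ 24Γ}. There, all the functions involved are Π^{O(1)}-Lipschitz in their arguments and coefficients. Rounding the transmitted numbers to multiples of a small enough power of 1/Π therefore stays within the slack left in Steps 1–2 and Lemmas 2–3. If a sampling failure makes a step impossible or violates these size bounds, the test returns nothing. □

**Examples.** For softmax regression or a conditional random field whose scores at w_* lie in [−t,t], one can take B = 2t + log k. For probit regression, B = O(1+t²).

For regression with log-concave noise, the probability of a response bin is log-concave in w by Prékopa's theorem. Suppose [0,1] is cut into k equal bins, the fitted values lie in [0,1], and the noise is Laplace with scale τ ≤ 1. Then B = 1/τ + log(2k) suffices. As k grows, this loss approaches the nonsmooth loss of median regression, and the number of rounds grows only polylogarithmically in k.

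**Test loss.** The short description of the output gives a bound on its risk ℛ(p) = 𝔼[−log p(y|x)]. The proof uses the offset argument of [3, 22].

**Corollary 1.** *Suppose 2n triples (input, label, machine) are drawn independently from one distribution, with n ≥ 2. Suppose that ℓ(x,y,w_*) ≤ B for all y and almost all x. Run the algorithm independently on the two halves with ε = δ = 1/n, and call the outputs p and p′. Then*

$$\mathbb E\,\mathcal R\big(\tfrac{p+p'}2\big)\le\mathbb E\,\ell(x,y,w_*)+\tilde O(B^2d/n).$$

*Proof.* Both outputs belong to a fixed class 𝒫 with log|𝒫| = Õ(Bd), and their losses lie in [0,M]. Let Z = log(p′/p), evaluated at a fresh example, and let t = 1/(16M). The loss of the mixture is the mean of the two losses minus log cosh(Z/2), and

$$\log\cosh(Z/2)\ge h(Z/2)/2\ge tZ^2 .$$

For fixed p and p′ we have 𝔼e^{t(𝔼Z−Z)} ≤ e^{t²𝔼Z²}. The predictor p′ is independent of the first half. The exponential maximal inequality over 𝒫 therefore gives

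$$\mathbb E\big[\mathcal R(p)-F(p)/n\big]\le t\,\mathbb EZ^2+\frac{\log|\mathcal P|}{tn},$$

where F refers to the first half. The gain from mixing cancels the term t𝔼Z². Finally, Theorem 2 gives 𝔼F(p)/n ≤ 𝔼ℓ(x,y,w_*) + ε + δM. □

## 5 LOWER BOUND

The factor B in Theorem 2 comes from the step size 1/M. We now show that no protocol avoids it.

**Theorem 3.** *There is an absolute constant C with the following property. For all S ≥ 2 and B ≥ C log S, there is a convex likelihood with*

$$d=O(B^5\log(BS)),\qquad L,R\le B,\qquad \ell\le B\text{ on }W,$$

*and there are n and ε with n, 1/ε ≤ (BS)^C, such that the following holds. Consider a randomized protocol in which each of two machines sends at most S bits per round. If on every data set it outputs a predictor with F(p) ≤ min_W F + εn with probability at least 2/3, then it uses Ω(B/log(BS)) rounds.*

For S = d⁶ and large d, the protocol of Theorem 2 fits this message budget. The two bounds then differ by a factor polylog(d).

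The data will be nearly uniform over the labels, except that some labels along a hidden path are missing. Matching the model requires finding a constant fraction of this path.

**The model.** Let H = ⌊B/2⌋ and V = 2^λ, where the integer λ is a large constant times log(BS). There are H layers, each with V nodes indexed by {0,1}^λ. A string ω ∈ {0,1}^H defines a path. Its node in layer t is (ω_{t−λ+1}, …, ω_t), with ω_i = 0 for i ≤ 0.

There is a single input x, which we omit. Each node ν has eight labels (ν,c), 0 ≤ c ≤ 7, so k = 8HV. A *labelled path* is a path with one label chosen at each node.

Put ζ = 1/(64H²). Give the labels y of each layer unit vectors z_y whose pairwise inner products lie in [−ζ,ζ]. Random sign vectors achieve this in dimension O(λ/ζ²). Write w = (w¹, …, w^H). Represent the labelled path (y_1, …, y_H) by (z_{y_1}, …, z_{y_H}), and let W be the convex hull of these points. For y in layer t, define

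$$\theta_y(w)=H\big(\langle z_y,w^t\rangle-\zeta\big)_+,\qquad \ell(y,w)=\log k-\frac H{4k}+\theta_y(w).$$

The loss is convex, and on W it is at most log k + H ≤ B.

**Lemma 4.** *This loss satisfies (2).*

*Proof.* Write w as the mean of a random labelled path, and let m_y be the probability that the path uses y. Then θ_y ≥ H(m_y − 2ζ). Call y *heavy* if m_y > 1/H. We show that Σ_y min(θ_y,1) ≥ H/2.

A heavy label contributes at least 1/2, so this is clear if every layer has one. Otherwise every path has a first label that is not heavy. A layer has at most H heavy labels, each label has 16 successors, and there are 16 starting labels. So at most 16H² labels can be the first non-heavy one. Their values m_y sum to at least 1, and they contribute at least H(1 − 32ζH²) = H/2.

Since 1 − e^{−θ} ≥ min(θ,1)/2, we get Σ_y e^{−θ_y} ≤ k − H/4. This implies (2). □

**The data.** Let T be the number of rounds. We may assume 4λT ≤ H, since otherwise we are done. Pad the messages to a fixed length, so that the machines send at most S′ = 2HS bits in total. Put

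$$\tau=\big(32(S'+5)\big)^{-1/2},\qquad n_0=\lceil4/\tau\rceil,\qquad \rho=\frac{\tau}{16\sqrt{2\log(400HV)}} .$$

Define φ on ℝ/ℤ by

$$\varphi(t)=0\ \text{ on }[0,\tfrac14],\qquad \varphi(t)=\lfloor n_0(4t-1)\rfloor/n_0\ \text{ on }[\tfrac14,\tfrac12),\qquad \varphi(t+\tfrac12)=1-\varphi(t).$$

Draw ω uniformly. Independently for each node ν, draw a uniform U_ν ∈ ℝ/ℤ and standard Gaussians Z_ν, Z′_ν. Let χ_j be the vector that equals 1/2 on the first j nodes of the path and 0 elsewhere. Set

$$X=U+\rho Z,\qquad X'=U+\chi_H+\rho Z'.$$

The first machine holds n_0 φ(X_ν − c/8) copies of the label (ν,c). The second holds n_0(1 − φ(X′_ν − c/8)) copies. Thus n = n_0k, and the label y = (ν,c) occurs n_0(1+Δ_y) times, where

$$\Delta_y=\varphi(X_\nu-c/8)-\varphi(X'_\nu-c/8)\in[-1,1].$$

With probability at least 0.99, all coordinates of ρZ and ρZ′ have magnitude at most τ/16. Call this event 𝒢. On 𝒢, every label off the path has |Δ_y| ≤ τ/2 + 2/n_0 ≤ τ.

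At a node on the path, choose c with U_ν − c/8 ∈ [1/16, 3/16]. On 𝒢, neither machine holds this label. Let w_* represent the labelled path formed by these choices. Then θ_y(w_*) = 0 for every label in the data, so

$$F(w_*)/n=\log k-H/(4k).\tag{12}$$

**The transcript.** Fix the random coins of the protocol so that it succeeds with probability at least 2/3 on this distribution. Both machines can simulate the coordinator. So we may view the protocol as 2T alternating messages, which determine the output.

Now let each machine, independently with probability 0.01, ignore its input and send uniformly random messages throughout. This lowers the success probability by at most 0.02.

**Lemma 5.** *The joint law of ω and the transcript is within total variation 0.01 of a law under which ω is uniform and the transcript is independent of (ω_t)_{t>4λT}.*

*Proof.* For a partial transcript π, let A_π(U) be the probability that the first machine produces its messages in π when given the other messages in π. The probability is over Z and the machine's coin. Define A′_π for the second machine in the same way. Given U and ω, the probability of π is A_π(U)A′_π(U+χ_H).

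We have A_π ≥ e^{−(S′+5)}. The vector ρ∇log A_π is the mean of Z under a law whose density with respect to the Gaussian is at most 1/A_π. If this mean has norm μ, Jensen's inequality gives e^{tμ} ≤ e^{t²/2}/A_π for all t > 0. Hence

$$\|\nabla\log A_\pi\|\le\sqrt{2(S'+5)}/\rho,$$

and the same holds for A′_π.

The conditional law of a message, given the earlier ones, is a ratio of two such functions. It is evaluated at U for the first machine and at U+χ_H for the second. So any transcript law 𝒦(·|U) built from translates of these conditional laws satisfies

$$\|\nabla_U\log\mathcal K(\pi|U)\|\le\Lambda:=4H\sqrt{2(S'+5)}/\rho .$$

Let Ξ be a random set of nodes, independent of U, with Σ_ν Pr(ν∈Ξ)² ≤ H/V. For each t, the point U + t1_Ξ is uniform and independent of Ξ. Integrating the derivative over t ∈ [0,1/2] and applying Cauchy–Schwarz gives

$$\begin{aligned}\mathbb E\big\|\mathcal K(\cdot|U)-\mathcal K(\cdot|U+\tfrac12 1_\Xi)\big\|_1&\le\tfrac12\,\mathbb E_U\sum_\pi\mathcal K(\pi|U)\sum_\nu\Pr(\nu\in\Xi)\,|\partial_\nu\log\mathcal K(\pi|U)|\\&\le\Lambda\sqrt{H/V}.\end{aligned}\tag{13}$$

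Given ω_1, …, ω_j, each path node beyond layer j+λ is uniform in its layer. So (13) applies to the path nodes in any fixed range of those layers.

Define an *ideal* transcript as follows. When the second machine sends message t, evaluate its conditional law at U+χ_{2λt} instead of U+χ_H. Let I_t(·|U) be the law of the first t ideal messages. It depends on ω only through its first 2λt bits.

Suppose the second machine sends message t. Put j = 2λ(t−1), j′ = j+λ and j″ = j+2λ. Let 𝒦_i(·|U) be the law obtained by following I_{t−1}(·|U) with a message evaluated at U+χ_i. We compare the ideal step 𝒦_{j″} with the real step 𝒦_H.

For i ∈ {j″, H}, the laws 𝒦_i(·|U) and 𝒦_{j′}(·|U+χ_i−χ_{j′}) use the same conditional law for the last message. Their distance is therefore the distance between I_{t−1}(·|U) and I_{t−1}(·|U+χ_i−χ_{j′}). We bound it by (13), after conditioning on the first j bits.

The two laws 𝒦_{j′}(·|U+χ_i−χ_{j′}) are in turn compared by (13), after conditioning on the first j′ bits. Here we use that U+χ_{j″}−χ_{j′} is uniform and independent of ω.

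So each real step differs from the ideal step by at most 3Λ√(H/V) in expectation. These errors add over the messages, for a total of at most 6HΛ√(H/V). Since Λ ≤ poly(H,S)√λ, the total is below 0.01 for our choice of λ. □

*Proof of Theorem 3.* Take ε = H/(8k). We may assume that the output p is strictly positive, at an arbitrarily small cost in loss. Let u_y = log(k p(y)). Then Σ_y (e^{u_y} − 1) = 0, so

$$\Phi:=k\big(\log k-F(p)/n\big)=\sum_y\big(\Delta_yu_y-(e^{u_y}-1-u_y)\big).$$

By (12), success on 𝒢 requires Φ ≥ H/8.

Every summand is at most |[u_y]|, since |Δ_y| ≤ 1. On 𝒢, Equation (4) bounds each summand off the path by Δ_y[u_y] − [u_y]²/4. Therefore

$$\Phi\le\Big(2\sum_{y\text{ on path}}|[u_y]|-\frac18\sum_y[u_y]^2\Big)+\sum_{y\text{ off path}}\Big(\Delta_y[u_y]-\frac18[u_y]^2\Big).\tag{14}$$

Here "on path" refers to all eight labels of each path node.

For the last sum, condition on ω, U and the unordered pairs {Z_ν, Z′_ν}. These determine 𝒢. At the nodes off the path, the vectors (Δ_{ν,c})_c then have independent uniform signs. For fixed u, on 𝒢,

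$$\mathbb E\exp\Big(t\sum_{\text{off}}\Delta_y[u_y]\Big)\le\exp\Big(4t^2\tau^2\sum_{\text{off}}[u_y]^2\Big).$$

Take t = 1/(32τ²) = S′+5. The last sum in (14) then exceeds 1 with probability at most e^{−S′−5}. There are at most 2^{S′} possible outputs, so the union bound costs at most 0.01.

For the first bracket, work under the law of Lemma 5. The first λ(4T+1) layers contribute at most 16λ(4T+1). Given the transcript, each later path node is uniform in its layer. By Markov's inequality, with probability at least 0.99 the rest of the bracket is at most

$$\sum_y\Big(\frac{200}{V}|[u_y]|-\frac18[u_y]^2\Big)\le\frac{80000\,k}{V^2}\le1 .$$

Thus, with probability at least 0.96 under the true law, 𝒢 holds and Φ ≤ 16λ(4T+1) + 2. The protocol succeeds with probability above 0.6, so H/8 ≤ 16λ(4T+1) + 2. For large C this gives T = Ω(B/log(BS)). □

**Corollary 2.** *Let S = poly(d). There are convex likelihoods with ℓ = O(log d) on W, and with n, 1/ε = poly(d), for which any protocol as in Theorem 3 needs Ω(d^{1/5}/polylog d) rounds to output w ∈ W with F(w) ≤ min_W F + εn.*

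*Proof.* Use the construction above with H = d^{1/5}/polylog d, but with the loss ℓ′ = log k + θ_y(w)/H. This loss satisfies (2) and is at most log k + 1. A point w that is (ε/H)-optimal for ℓ′ is ε-optimal for ℓ. Normalizing e^{−ℓ(·,w)} gives a predictor to which Theorem 3 applies. □

For these parameters, Theorem 2 uses O(log⁴ d) rounds.

## 6 CONCLUSION

Iterative coresets match the best B-bounded model in any convex likelihood family in a number of rounds that depends only on B and log(1/ε). When a coreset offers no useful step, it yields a new linearization with twice the guaranteed gain, and this can happen only logarithmically many times. The lower bound shows that the dependence on B is right up to logarithms.

Three limitations remain. The hard model satisfies (2) with inequality, so exactly normalized models, or particular families, may need fewer rounds. The guarantee concerns the logarithmic loss and does not cover the hinge loss. Finally, we have not optimized the Õ(B²d³) size of the coreset or the local computation.
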